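# Exact Convex Black-Box Variational Inference with Bounded Effective Dimensionality: Cone Formulations and the Ladder Obstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

On two-level hierarchical models, structured scale matrices keep the objective of black-box variational inference (BBVI) convex while each factor uses a bounded number of noise variables. This number, the effective dimensionality, controls the gradient variance. We determine how far the property extends when no accuracy may be lost relative to the full-rank Gaussian family. We first link separate scale matrices for the factors by second-order cone constraints. For state-space models with scalar states, the resulting convex objective is exact with effective dimensionality 2, whereas a single Cholesky factor needs more than $\log_2N$ over $N$ time steps. We then prove that this cannot be repeated for two-dimensional states. Every exact convex formulation with affine local scales needs effective dimensionality $\Omega(\log N/\log\log N)$, and $O(\log N)$ suffices. With effective dimensionality fixed at $s$, some posterior variance is misrepresented by a factor $N^{\Omega(1/s)}$. Together, these results give a dichotomy: a class of decomposable models has exact convex formulations of bounded effective dimensionality if and only if it excludes a ladder as a minor.

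## 1 Introduction

The convergence guarantees of BBVI on log-concave targets rest on a linear parameterization. A sample is written as $m+Cu$, which makes the negative evidence lower bound (ELBO) convex in $(m,C)$ (Challis & Barber, 2013; Domke, 2020; Domke et al., 2023; Kim et al., 2023).

Ko et al. (2024) identified what this parameterization costs on a sum of factors. Their gradient variance bound grows with the *effective dimensionality*, the largest number of coordinates of $u$ that reach one factor. For two-level hierarchical models, a bordered block-diagonal $C$ keeps this number independent of the dataset size. They also showed that the "non-standardized" parameterization, which regresses local variables directly on their parents, destroys convexity.

Time series expose a tension between these findings. A Markov approximation is compact when each state is regressed on its predecessor, but that is the non-standardized parameterization. Written in terms of one scale matrix, it is convex, but each state then depends on many noise variables. We therefore ask: *which models admit an objective that is convex, is as accurate as the full-rank family, and has bounded effective dimensionality?*

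We allow each factor its own scale matrix, affine in the parameters, and we allow any convex regularizer in place of the entropy. Our contributions are as follows.

1. **Cone Formulation.** Theorem 1 gives an exact convex formulation for every factor graph, with effective dimensionality at most twice its 2-treedepth. This is bounded on chains and trees of any depth. Theorem 2 gives the complexity of optimizing it.
2. **Lower Bound.** Theorem 3 shows that every convex formulation fails at bounded effective dimensionality once two variables are passed along a long chain. This holds even if variances need only be correct up to a constant factor.
3. **Dichotomy.** Theorem 4 shows that, among decomposable models, ladder minors are the only obstruction.

## 2 Preliminaries

**Notation.** For a matrix $\Sigma$, $\Sigma_K$ is the principal submatrix indexed by $K$. Norms and inner products are Euclidean or Frobenius unless marked otherwise, and $\mathbb B$ is the Euclidean unit ball.

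### 2.1 Variational Inference

A *factor graph* $\mathcal G$ is a list of nonempty *scopes* $K_1,\dots,K_N$ covering $V=\{1,\dots,d\}$. Its *interaction graph* $G$ joins two variables when they share a scope. A *target* is a density proportional to $e^{-\ell}$, where

$$\ell(z)=\sum_{n=1}^N\ell_n(z_{K_n}).$$

**Assumption 1.** Each $\ell_n$ is $\mu$-strongly convex and $L$-smooth, for some $0<\mu\le L$ that may depend on the target.

For $q=\mathcal N(m,\Sigma)$, the negative ELBO is, up to a constant,

$$F(q)=\mathbb E_q\,\ell-\tfrac12\log\det\Sigma .$$

Its minimum over all Gaussians is denoted by $F^*$.

### 2.2 Convex Formulations

**Definition 1.** A *convex formulation* of $\mathcal G$ with *effective dimensionality* $s$ consists of affine maps

$$\lambda\mapsto\big(m_n(\lambda),C_n(\lambda)\big)\in\mathbb R^{K_n}\times\mathbb R^{K_n\times s}$$

on a finite-dimensional space, and a proper convex function $h$ with values in $\mathbb R\cup\{+\infty\}$. Neither depends on the target. Its objective is

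$$\widetilde F(\lambda)=\sum_{n=1}^N\mathbb E\,\ell_n\big(m_n(\lambda)+C_n(\lambda)u\big)+h(\lambda),\qquad u\sim\mathcal N(0,I_s).$$

It is *exact* if, for every target satisfying Assumption 1, $\widetilde F$ attains its minimum and this minimum is $F^*$. The least $s$ of an exact formulation is denoted by $d^*(\mathcal G)$.

The Gaussian families of Ko et al. are special cases. There, $C_n$ consists of rows of one triangular matrix $C$, with the structurally zero columns removed, and $h=-\sum_i\log C_{ii}$. Definition 1 also permits auxiliary parameters, arbitrary convex constraints, and local scales that come from no common matrix.

Our lower bound needs much less than exactness. A *centered Gaussian target* has $\ell_n(x)=\frac12x^\top A_nx$ with every $A_n\succ0$.

**Definition 2.** Let $D\ge1$. A formulation is *$D$-faithful* if, for every centered Gaussian target with covariance $\Sigma$, some minimizer of $\widetilde F$ satisfies

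$$D^{-1}\Sigma_{K_n}\preceq m_nm_n^\top+C_nC_n^\top\preceq D\,\Sigma_{K_n}\qquad\text{for all }n.$$

Exact formulations are 1-faithful (Lemma 1).

### 2.3 Graph Structure

A *block* of a graph is a maximal connected subgraph with no cutvertex. The *2-treedepth* $\mathrm{td}_2(G)$ is the least number of colors in a vertex coloring under which every connected subgraph with no cutvertex has a uniquely colored vertex. Forests have $\mathrm{td}_2\le2$. A *ladder* is a $2\times k$ grid. We use the following result.

**Theorem (Huynh et al., 2022, Theorem 1).** *A class of graphs excludes some ladder as a minor if and only if $\mathrm{td}_2$ is bounded on the class.*

A factor graph is *decomposable* if its scopes are the nodes of a tree in which, for each variable, the scopes containing it form a subtree. Nested hierarchical models and state-space models are decomposable.

## 3 Theoretical Analysis

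All proofs are in the appendix.

### 3.1 Limits of a Single Scale Matrix

We begin with a standard fact about elimination trees (see Liu, 1990), which serves as the baseline.

**Proposition 1.** *Let $\Sigma_{ij}=\varrho^{|i-j|}$ for $0\le i,j\le N$, where $0<\varrho<1$. Under every ordering of the variables, some row of the Cholesky factor of $\Sigma$ has more than $\log_2N$ nonzero entries.*

This target satisfies Assumption 1 on the chain. Hence no triangular structure is exact there with bounded effective dimensionality.

### 3.2 Cone Formulations

**Chains.** For scalar states $y_0,\dots,y_N$, let the factor on $(y_{n-1},y_n)$ use

$$C_n=\begin{pmatrix}\sigma_{n-1}&0\\ a_n&c_n\end{pmatrix},\qquad \sigma_0=c_0,\qquad \sigma_n\ge\sqrt{a_n^2+c_n^2},$$

and let $h=-\sum_n\log c_n$ on this set.

The two factors containing $y_n$ agree on its variance only when the cone constraint is an equality. Requiring equality would be nonconvex. Relaxing it is harmless, because slack only makes a factor see extra noise, and extra noise cannot lower the expectation of a convex function.

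**General Graphs.** We apply this idea recursively to connected vertex sets called *cells*, each with a chosen *root*. The components of $G$ are the top cells.

Let $H$ be a cell with root $o$ and $|H|\ge2$. For each block $B$ of $G[H]$, the *anchor* $p(B)$ is the vertex of $B$ closest to $o$. The sets $B^\circ=B\setminus\{p(B)\}$ are connected and partition $H\setminus\{o\}$. They are the *children* of $H$. Every variable is thus the root of exactly one cell. The *height* is the largest number of cells in a nested sequence.

The parameters are a mean $m\in\mathbb R^V$ and, for each cell $H$, numbers $\sigma_v^H$ for $v\in H$ and $a_v^H$ for $v\in H\setminus\{o\}$. Write $c_o=\sigma_o^H$. The constraints are

$$c_o>0,\qquad \sigma_v^H\ge\sqrt{(a_v^H)^2+(\sigma_v^{B^\circ})^2}\quad\text{for each child }B^\circ\text{ and }v\in B^\circ. \tag{1}$$

For a nonempty clique $K\subseteq H$, define a matrix $C_K^H$ with rows indexed by $K$.

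- If $K=\{v\}$, then $C_K^H=(\sigma_v^H)$.
- Otherwise $K$ lies in a unique block $B$, with anchor $p$. The first column has entry $\sigma_p^H$ in row $p$, if $p\in K$, and $a_v^H$ in every other row $v$. The remaining columns are those of $C^{B^\circ}_{K\setminus\{p\}}$, with zeros in row $p$.

The *cone formulation* takes $m_n=m_{K_n}$ and $C_n=C_{K_n}^H$, where $H$ is the top cell containing $K_n$. We pad with zero columns so that $s$ equals the height. The regularizer is $h=-\sum_{v\in V}\log c_v$ on the set (1), and $+\infty$ elsewhere.

**Theorem 1.** *The cone formulation is exact. Every feasible $\lambda$ determines a Gaussian $q_\lambda$, which can be sampled in $O(sd)$ operations, such that*

$$F(q_\lambda)\le\widetilde F(\lambda).$$

*The roots can be chosen so that $s\le2\,\mathrm{td}_2(G)$.*

**Remark 1.** On a two-level hierarchy, take the global variables as the first roots. No constrained $\sigma_v^H$ then appears in any $C_n$, and we recover the bordered block-diagonal family of Ko et al.

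**Complexity of BBVI.** Parameters that appear in no $C_n$ can be eliminated (Appendix A.3). On the remaining ones, define

$$\|\lambda\|_w^2=\sum_n\big(\|m_n(\lambda)\|^2+\|C_n(\lambda)\|^2\big).$$

This norm weights each parameter by its number of appearances. Let $g_t$ be the one-sample reparameterization gradient of $\widetilde F-h$ at $\lambda_t$. Proximal stochastic gradient descent iterates

$$\lambda_{t+1}=\arg\min_\lambda\ \langle g_t,\lambda\rangle+h(\lambda)+\tfrac1{2\gamma}\|\lambda-\lambda_t\|_w^2 .$$

Each constraint in (1) involves the parameters of only one variable. The update therefore splits into $d$ independent convex problems of dimension at most $2s$.

**Theorem 2.** *Under Assumption 1, let $\lambda^*$ minimize $\widetilde F$ and let $\bar z_n$ minimize $\ell_n$. Set*

$$R^2=\sum_n\big(\|m_n(\lambda^*)-\bar z_n\|^2+\|C_n(\lambda^*)\|^2\big),\qquad \Gamma=\max\Big\{2,\frac{\mu R^2}{\epsilon}\Big\},\qquad \gamma=\frac{\mu}{4(s+3)L^2\Gamma}.$$

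*Let $\bar\lambda$ be the average of $\lambda_1,\dots,\lambda_T$ with weights proportional to $(1-\gamma\mu/2)^{-t}$. Then $\mathbb EF(q_{\bar\lambda})-F^*\le\epsilon$ whenever*

$$T\ge8(s+3)\,\frac{L^2}{\mu^2}\,\Gamma\,\log\Big(1+\frac{\mu\|\lambda_0-\lambda^*\|_w^2}{2\epsilon}\Big).$$

**Remark 2.** The error is measured against the *full-rank* optimum. For a scalar chain with bounded $L/\mu$ and $\mu R^2=O(N)$, the bound is $\widetilde O(N/\epsilon)$ iterations, using $O(N)$ parameters.

### 3.3 Limits of Every Convex Formulation

The construction passes one standard deviation across each cutvertex. We now show that no choice of $h$ can do the same across pairs of variables.

**Definition 3.** A *strip* of length $k\ge3$ is a sequence of disjoint sets $V_1,\dots,V_k\subseteq V$, each inducing a connected subgraph of $G$, such that any three consecutive sets all meet a common scope.

**Theorem 3.** *If $\mathcal G$ contains a strip of length $k$, then every $D$-faithful convex formulation with effective dimensionality $s$ satisfies*

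$$\big(65(s+1)D^5\big)^{s+1}\ge(k/6)^{2/5}.$$

*In particular, $d^*(\mathcal G)=\Omega(\log k/\log\log k)$. For fixed $s$, we have $D=\Omega\big(k^{2/(25(s+1))}\big)$.*

**Proof Sketch.** A segment of the strip can be made to transmit two Gaussian amplitudes almost without noise. Convexity confines the noise direction that one factor assigns to the dominant amplitude to a convex set in $\mathbb R^{s+1}$.

We join two segments so that the dominant amplitude of each is the weak amplitude of the other. The formulation must then reveal a new linear constraint on one of the two sets, and we can choose its sign. Each doubling of the length thus removes a constant fraction of a volume. This can happen only $O(s\log(sD))$ times.

**Remark 3.** If $C_n$ depends on at most $j$ parameters, its rows lie in a fixed subspace of dimension at most $|K_n|(j+1)$. For bounded scopes, Theorem 3 therefore also bounds the number of parameters that some factor must read, whichever gradient estimator is used.

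### 3.4 The Dichotomy

**Theorem 4.** *For a class of decomposable factor graphs, the following are equivalent.*

1. *$d^*(\mathcal G)$ is bounded on the class.*
2. *There are $s$ and $D$ such that every member has a $D$-faithful formulation with effective dimensionality $s$.*
3. *The interaction graphs exclude some ladder as a minor.*

**Corollary 1.** *Consider states $y_0,\dots,y_N\in\mathbb R^{d_y}$, a global variable $z\in\mathbb R^{d_z}$, and scopes $(z,y_{n-1},y_n)$.*

- *If $d_y=1$, then $d^*(\mathcal G)=d_z+2$.*
- *If $d_y\ge2$, then*

$$\Omega\Big(\frac{\log N}{\log\log N}\Big)\le d^*(\mathcal G)\le2d_z+2d_y\lceil\log_2(N+2)\rceil .$$

Thus scalar states remove the dependence on $N$ entirely. For vector states of fixed dimension, no convex formulation improves on recursive bisection by more than a factor $O(\log\log N)$.

## 4 Discussions

**Conclusions.** The combination of convexity and bounded effective dimensionality found by Ko et al. extends, with no loss of accuracy, to every class of models that excludes a ladder minor. Among decomposable models it extends no further.

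**Related Works.** The closest work is Ko et al. (2024). Our variance calculation is theirs and Domke's (2019), applied to local scales. Later work sharpens the dependence on dimension for mean-field families (Kim et al., 2025), studies other gradient estimators (Kim et al., 2026), and proves query lower bounds in the condition number (Park et al., 2026). These results do not address which convex objectives exist for a given factor graph.

Sparse precision factors represent Markov approximations compactly (Archer et al., 2015; Tan & Nott, 2018), but carry no convexity guarantee. Recursive bisection (George, 1973) underlies sparse Cholesky factors of covariances, as in Jurek & Katzfuss (2022). It is subject to Proposition 1.

For Gaussian targets, the problem is convex in the clique covariances (Wainwright & Jordan, 2008). Lossless relaxations in covariance variables are also known in control (Rapakoulias & Tsiotras, 2023). These approaches use quadratic costs, since the expectation of a general convex function need not be convex in the covariance. Sampling each factor separately resembles local reparameterization (Kingma et al., 2015), where the local scales are nonlinear functions of the parameters.

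The 2-treedepth and its relation to ladders are due to Huynh et al. (2022). We borrow the volume of an inflated convex set as a potential from contextual search (Liu et al., 2021).

**Limitations of the Current Theory.** A factor $\log\log N$ remains in Corollary 1, and the constants make Theorem 3 an asymptotic statement. Its hard targets are very ill-conditioned, so it does not exclude formulations tailored to a bounded condition number. It concerns affine local scales and is not a query lower bound for arbitrary algorithms.

Our upper bounds use a Gaussian base distribution and require convexity of each factor, whereas Ko et al. require it only of the sum. Finally, non-decomposable models can contain long ladders without long strips, and that case remains open.

## References

- Archer, E., Park, I. M., Buesing, L., Cunningham, J., and Paninski, L. Black box variational inference for state space models. arXiv:1511.07367, 2015.
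- Challis, E. and Barber, D. Gaussian Kullback–Leibler approximate inference. *JMLR*, 2013.
- Domke, J. Provable gradient variance guarantees for black-box variational inference. *NeurIPS*, 2019.
- Domke, J. Provable smoothness guarantees for black-box variational inference. *ICML*, 2020.
- Domke, J., Garrigos, G., and Gower, R. Provable convergence guarantees for black-box variational inference. *NeurIPS*, 2023.
- George, A. Nested dissection of a regular finite element mesh. *SIAM J. Numer. Anal.*, 1973.
- Huynh, T., Joret, G., Micek, P., Seweryn, M. T., and Wollan, P. Excluding a ladder. *Combinatorica*, 2022.
- Jurek, M. and Katzfuss, M. Hierarchical sparse Cholesky decomposition with applications to high-dimensional spatio-temporal filtering. *Stat. Comput.*, 2022.
- Kim, K., Oh, J., Wu, K., Ma, Y.-A., and Gardner, J. R. On the convergence of black-box variational inference. *NeurIPS*, 2023.
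- Kim, K., Ma, Y.-A., Campbell, T., and Gardner, J. R. Nearly dimension-independent convergence of mean-field black-box variational inference. *NeurIPS*, 2025.
- Kim, K., Fu, Q., Ma, Y.-A., Gardner, J. R., and Campbell, T. Stochastic gradient variational inference with Price's gradient estimator from Bures–Wasserstein to parameter space. arXiv:2602.18718, 2026.
- Kingma, D. P., Salimans, T., and Welling, M. Variational dropout and the local reparameterization trick. *NeurIPS*, 2015.
- Ko, J., Kim, K., Kim, W. C., and Gardner, J. R. Provably scalable black-box variational inference with structured variational families. *ICML*, 2024.
- Liu, A., Paes Leme, R., and Schneider, J. Optimal contextual pricing and extensions. *SODA*, 2021.
- Liu, J. W. H. The role of elimination trees in sparse factorization. *SIAM J. Matrix Anal. Appl.*, 1990.
- Park, J. R., Jang, U., and Chen, Y. Acceleration and its limits in Gaussian variational inference. arXiv:2610.21020, 2026.
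- Rapakoulias, G. and Tsiotras, P. Discrete-time optimal covariance steering via semidefinite programming. arXiv:2302.14296, 2023.
- Tan, L. S. L. and Nott, D. J. Gaussian variational approximation with sparse precision matrices. *Stat. Comput.*, 2018.
- Wainwright, M. J. and Jordan, M. I. Graphical models, exponential families, and variational inference. *Found. Trends Mach. Learn.*, 2008.

## A Proofs

### A.1 Auxiliary Lemmas

Write $X_n=[m_n,\,C_n]$, a matrix with $r=s+1$ columns. For a centered Gaussian target,

$$\widetilde F=\tfrac12\sum_n\langle A_nX_n,X_n\rangle+h .$$

**Lemma 1.** *For an exact formulation and a centered Gaussian target with covariance $\Sigma$, every minimizer has $m_n=0$ and $C_nC_n^\top=\Sigma_{K_n}$. Hence the formulation is 1-faithful and $s\ge\max_n|K_n|$.*

*Proof.* Fix a minimizer $\lambda$. Perturb the factors to $\frac12x^\top A_n'x+b_n^\top x$, and let $A'$ and $b$ be the assembled matrix and vector. For this target,

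$$F^*=\tfrac d2+\tfrac12\log\det A'-\tfrac12b^\top(A')^{-1}b .$$

As a function of $(A_n',b_n)_n$, the difference $\widetilde F(\lambda)-F^*$ is nonnegative and vanishes at $(A_n,0)_n$. Its derivatives there are therefore zero. The derivative in $b_n$ gives $m_n=0$, and the derivative in $A_n'$ gives $X_nX_n^\top=\Sigma_{K_n}$. ∎

**Lemma 2.** *In any convex formulation, let $X$ and $X'$ come from minimizers for the centered Gaussian targets $(A_n)$ and $(A_n')$. Then*

$$\sum_n\langle A_nX_n-A_n'X_n',\,X_n'-X_n\rangle\ge0. \tag{2}$$

*Proof.* Let $\lambda,\lambda'$ be the minimizers. Since $X_n$ is affine and $h$ is convex, optimality of $\lambda$ gives

$$\sum_n\langle A_nX_n,X_n'-X_n\rangle+h(\lambda')-h(\lambda)\ge0.$$

Add the same inequality with the two targets exchanged. ∎

**Proof of Proposition 1.** The Cholesky entry $C_{vw}$ is a positive multiple of the covariance of $y_v$ and $y_w$, conditional on the variables ordered before $w$.

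Suppose $w$ is ordered first within an interval containing $v$. Then $v$ and $w$ lie in the same run of unconditioned variables. The conditional precision of this run is positive definite and tridiagonal, with negative entries next to the diagonal. Its inverse is entrywise positive, so $C_{vw}>0$.

Start with the whole chain, remove the variable ordered first, and keep the longer remaining interval. Repeat until one variable $v$ is left. This visits at least $\lfloor\log_2(N+1)\rfloor+1$ intervals. All contain $v$, and their first variables are distinct. ∎

### A.2 Exactness of the Cone Formulation (Theorem 1)

Within a cell, order the blocks by the distance from their anchors to the root. Each anchor is then either the root or a member of the child of an earlier block.

**Lemma 3.** *For feasible parameters and every cell $H$, there is a centered Gaussian vector $\xi^H$ on $H$ with*

$$\det\operatorname{Cov}(\xi^H)=\prod_{v\in H}c_v^2,\qquad \operatorname{Cov}(\xi_K^H)\preceq C_K^H(C_K^H)^\top\quad\text{for all cliques }K\subseteq H.$$

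*Proof.* We use induction on $|H|$. Draw $\xi_o^H\sim\mathcal N(0,c_o^2)$ and the vectors $\xi^{B^\circ}$ of the children, all independently. Process the blocks in order, setting

$$\xi_v^H=\frac{a_v^H}{\sigma_p^H}\,\xi_p^H+\xi_v^{B^\circ}\qquad(v\in B^\circ,\ p=p(B)).$$

This transformation is unit triangular, which gives the determinant.

We prove the inequality block by block. When $B$ is processed, $\xi_p^H$ is independent of $\xi^{B^\circ}$, and we already know that $\operatorname{Var}(\xi_p^H)=\vartheta(\sigma_p^H)^2$ for some $\vartheta\le1$. For $v\in B^\circ$, (1) gives

$$\operatorname{Var}(\xi_v^H)\le(a_v^H)^2+(\sigma_v^{B^\circ})^2\le(\sigma_v^H)^2 .$$

For a clique $K\subseteq B$ with $|K|\ge2$, let $x$ be the first column of $C_K^H$. Then $\operatorname{Cov}(\xi_K^H)$ is $\vartheta xx^\top$ plus the zero-padded covariance of $\xi^{B^\circ}_{K\setminus\{p\}}$. The induction hypothesis finishes the proof. ∎

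**Lemma 4.** *For every positive definite $\Sigma$ on a cell $H$, there are feasible parameters for $H$ and its descendants with*

$$\prod_{v\in H}c_v^2\ge\det\Sigma,\qquad C_K^H(C_K^H)^\top=\Sigma_K\quad\text{for all cliques }K\subseteq H.$$

*Proof.* Let $\xi\sim\mathcal N(0,\Sigma)$. Set $\sigma_v^H=\Sigma_{vv}^{1/2}$ for $v\in H$, and $a_v^H=\Sigma_{vp}/\sigma_p^H$ for $v\in B^\circ$ with $p=p(B)$. Apply the induction hypothesis on each child to the covariance $\Sigma^{B^\circ}$ of the residuals

$$\xi_v-(a_v^H/\sigma_p^H)\,\xi_p,\qquad v\in B^\circ .$$

These residuals are independent of $\xi_p$. Hence (1) holds with equality and the clique covariances match.

The map from $\xi$ to $\xi_o$ and all the residuals is unit triangular. Fischer's determinant inequality gives

$$\det\Sigma\le c_o^2\prod_B\det\Sigma^{B^\circ}\le\prod_{v\in H}c_v^2 .\qquad∎$$

**Proof of Theorem 1.** Let $q_\lambda$ be the law of $m+\xi$, where $\xi$ concatenates independent vectors from Lemma 3 for the top cells. Each variable lies in at most $s$ cells, so sampling takes $O(sd)$ operations.

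By Lemma 3, $C_nu$ is distributed as $\xi_{K_n}$ plus independent centered noise. Jensen's inequality gives

$$\mathbb E\,\ell_n(m_n+\xi_{K_n})\le\mathbb E\,\ell_n(m_n+C_nu).$$

The entropy terms are equal, so $F^*\le F(q_\lambda)\le\widetilde F(\lambda)$.

Conversely, strong convexity of $\ell$ ensures that some Gaussian attains $F^*$. Apply Lemma 4 to its covariance on each top cell, and use Fischer's inequality across these cells. This gives a feasible $\lambda$ with $\widetilde F(\lambda)\le F^*$, which proves exactness.

To bound the height, fix a coloring attaining $\mathrm{td}_2(G)$. Each block $B$ of a cell $H$ has a uniquely colored vertex $v_B$. Choose it as the root of $B^\circ$, unless it is the anchor, in which case choose any root. Either way, no child of $B^\circ$ contains $v_B$, so each such child uses fewer colors than $H$. The number of colors drops every two generations, giving $s\le2\,\mathrm{td}_2(G)$. ∎

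### A.3 Complexity of the Cone Formulation (Theorem 2)

**Eliminating Parameters.** If a scope contains an edge of $G[H]$, the recursion defining its scale matrix reaches $H$ and uses the block containing that edge. Hence every $a_v^H$, and $\sigma_p^H$ for every anchor $p$, appears in some $C_n$. This includes $c_o$ when $|H|\ge2$. A singleton child $B^\circ$ is reached by any scope containing the edge $B$, and a singleton top cell is itself a scope. So every $c_v$ appears as well.

These parameters and $m$ determine $q_\lambda$ and the value of the entropy term. Any $\sigma_v^H$ appearing in no $C_n$ is eliminated by merging the two constraints containing it, or by dropping its constraint if there is only one. This projects the feasible set, and $\|\cdot\|_w$ is a norm on the remaining parameters.

**Gradient Variance.** Let $f=\widetilde F-h$. Since $\mathbb E\|m_n+C_nu\|^2=\|X_n\|^2$, the function $f$ is $\mu$-strongly convex and $L$-smooth in $\|\cdot\|_w$.

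The stochastic gradient with respect to $X_n$ is $G_n=\nabla\ell_n(m_n+C_nu)\,(1,u^\top)$. By Cauchy–Schwarz, the dual norm of $g_t$ satisfies $\|g_t\|_{w,*}^2\le\sum_n\|G_n\|^2$. Smoothness and the Gaussian moments give

$$\mathbb E\|G_n\|^2\le L^2\,\mathbb E\big[(1+\|u\|^2)\|m_n-\bar z_n+C_nu\|^2\big]\le(s+3)L^2\big(\|m_n-\bar z_n\|^2+\|C_n\|^2\big).$$

With $\zeta_t=\nabla f(\lambda_t)-g_t$ and $\delta_t=\mathbb E\|\lambda_t-\lambda^*\|_w^2$, it follows that

$$\mathbb E\|\zeta_t\|_{w,*}^2\le2(s+3)L^2(\delta_t+R^2). \tag{3}$$

**Convergence.** The rest is the usual proximal argument. Optimality of the update gives

$$\langle g_t,\lambda_{t+1}-\lambda^*\rangle+h(\lambda_{t+1})-h(\lambda^*)\le\frac{\|\lambda_t-\lambda^*\|_w^2-\|\lambda_{t+1}-\lambda^*\|_w^2-\|\lambda_{t+1}-\lambda_t\|_w^2}{2\gamma}.$$

Smoothness and strong convexity give

$$f(\lambda_{t+1})-f(\lambda^*)\le\langle\nabla f(\lambda_t),\lambda_{t+1}-\lambda^*\rangle+\tfrac L2\|\lambda_{t+1}-\lambda_t\|_w^2-\tfrac\mu2\|\lambda_t-\lambda^*\|_w^2 .$$

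Add these inequalities. Use $\gamma\le1/(2L)$, the identity $\mathbb E\langle\zeta_t,\lambda_t-\lambda^*\rangle=0$, and

$$\langle\zeta_t,\lambda_{t+1}-\lambda_t\rangle\le\gamma\|\zeta_t\|_{w,*}^2+\tfrac1{4\gamma}\|\lambda_{t+1}-\lambda_t\|_w^2 .$$

Set $\beta=1-\gamma\mu/2$. By (3) and $2\gamma(s+3)L^2\le\mu/4$,

$$\mathbb E\widetilde F(\lambda_{t+1})-F^*\le\frac{\beta\delta_t-\delta_{t+1}}{2\gamma}+2\gamma(s+3)L^2R^2 .$$

Multiply by $\beta^{-(t+1)}$, sum over $t<T$, and use convexity:

$$\mathbb E\widetilde F(\bar\lambda)-F^*\le\frac{\mu\delta_0}{4(\beta^{-T}-1)}+2\gamma(s+3)L^2R^2 .$$

The choices of $T$ and $\gamma$ make each term at most $\epsilon/2$. Theorem 1 transfers the bound to $F(q_{\bar\lambda})$. ∎

### A.4 Lower Bound (Theorem 3)

Fix a strip $V_1,\dots,V_k$ and a $D$-faithful formulation. Recall that $r=s+1$.

#### A.4.1 Hard Targets

A *local form* is a linear functional $a$ of $z_{K_n}$, tagged with the index $n$. Write $X(a)=X_n^\top a\in\mathbb R^r$. This is linear in $a$ among forms with the same tag. No consistency between different tags is assumed.

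Let $I\subseteq\{1,\dots,k\}$ be an interval with $|I|\ge2$. A *plane* on $I$ is a two-dimensional subspace $E\subseteq\mathbb R^I$ on which any two consecutive coordinates are linearly independent. It is the solution set of $|I|-2$ uniquely determined recurrences

$$x_{i+2}=\alpha_ix_i+\beta_ix_{i+1}.$$

A plane on a strictly larger interval *extends* $E$ if its restriction to $I$ is $E$.

Let $V_I=\bigcup_{i\in I}V_i$, and identify $x\in\mathbb R^I$ with the vector on $V_I$ that equals $x_i$ throughout $V_i$. Then $E$ is the common kernel of a set $\mathcal C(E)$ of $|V_I|-2$ local forms:

- the differences along the edges of a spanning tree of each $V_i$;
- the recurrences, each written on representatives of $V_i,V_{i+1},V_{i+2}$ in a common scope.

We fix the trees, representatives and tags once for the whole strip. Then $\mathcal C(E)\subseteq\mathcal C(E')$ whenever $E'$ extends $E$.

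A *test* is a triple $\omega=(E;a_1,a_2)$, where $a_1,a_2$ are local forms supported in $V_I$ and linearly independent on $E$. If a form $a$ supported in $V_I$ equals $t_1a_1+t_2a_2$ on $E$, define

$$|a|_\omega=\sqrt{t_1^2+t_2^2}.$$

For $0<\varepsilon\le1$, define a matrix $P_\omega$ by

$$z^\top P_\omega z=a_1(z)^2+a_2(z)^2+\varepsilon^{-|I|}\sum_{c\in\mathcal C(E)}c(z)^2+\varepsilon^{k+1-|I|}\sum_n\|z_{K_n}\|^2 .$$

Assign each term to its own factor. The last sum makes every factor positive definite, so $\ell(z)=\frac12\varepsilon^{3k|I|}z^\top P_\omega z$ is a centered Gaussian target.

Choose a minimizer as in Definition 2, and let $\widehat X^\omega$ be its matrices $X_n$ multiplied by $\varepsilon^{3k|I|/2}$. For every local form $a$,

$$D^{-1}a^\top P_\omega^{-1}a\le\|\widehat X^\omega(a)\|^2\le D\,a^\top P_\omega^{-1}a. \tag{4}$$

We send $\varepsilon\to0$ through $1,\frac12,\frac13,\dots$ along a fixed nonprincipal ultrafilter, so that every bounded sequence converges.

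#### A.4.2 Key Lemmas

**Lemma 5.** *For every test $\omega=(E;a_1,a_2)$ and local form $a$ supported in $V_I$, the limit $X^\omega(a)=\lim\widehat X^\omega(a)$ exists. Moreover:*

**(a)** $D^{-1/2}|a|_\omega\le\|X^\omega(a)\|\le D^{1/2}|a|_\omega$.

**(b)** *If $\omega'=(E;a_1',a_2')$ has the same plane, then*

$$\sum_{j=1}^2\big\langle X^\omega(a_j),X^{\omega'}(a_j)-X^\omega(a_j)\big\rangle+\sum_{j=1}^2\big\langle X^{\omega'}(a_j'),X^\omega(a_j')-X^{\omega'}(a_j')\big\rangle\ge0.$$

**(c)** *If the plane of $\omega'$ extends $E$, then*

$$\sum_{j=1}^2\big\langle X^\omega(a_j),X^{\omega'}(a_j)\big\rangle\ge0 .$$

*Proof.* (a) The matrix $P_\omega$ does not couple $V_I$ to its complement. The forms in $\mathcal C(E)$, together with $a_1,a_2$, are coordinates on $\mathbb R^{V_I}$. In these coordinates, the $V_I$ block of $P_\omega$ is

$$\operatorname{diag}(\varepsilon^{-|I|},\dots,\varepsilon^{-|I|},1,1)+O(\varepsilon).$$

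Its inverse tends to $\operatorname{diag}(0,\dots,0,1,1)$. Thus $a^\top P_\omega^{-1}a\to|a|_\omega^2$, and (4) gives both the existence of the limit and the bounds.

(b) Apply (2). The two targets have the same overall scale. Each term they share contributes a nonpositive multiple of a squared norm. Drop these terms and take the limit.

(c) Inequality (2) implies $\sum_n\langle(A_n+A_n')X_n,X_n'\rangle\ge0$. Let $I'$ be the interval of $\omega'$, and set $\Delta=|I'|-|I|\ge1$. Writing $P_{\omega,n}$ for the part of $P_\omega$ assigned to factor $n$, we obtain

$$\sum_n\big\langle(P_{\omega,n}+\varepsilon^{3k\Delta}P_{\omega',n})\widehat X_n^\omega,\ \widehat X_n^{\omega'}\big\rangle\ge0. \tag{5}$$

By (4), $\|\widehat X_n^\omega\|^2=O(\varepsilon^{-(k+1-|I|)})$, and likewise for $\omega'$. We check that every term of (5) vanishes in the limit, except those of $a_1$ and $a_2$.

- Since $\|P_{\omega',n}\|=O(\varepsilon^{-k})$, its contribution is $O(\varepsilon^{3k-k-k})$.
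- Each $c\in\mathcal C(E)$ is penalized in both targets. By (4), $\|\widehat X^\omega(c)\|^2\le D\varepsilon^{|I|}$ and $\|\widehat X^{\omega'}(c)\|^2\le D\varepsilon^{|I'|}$. Its contribution is $O(\varepsilon^{\Delta/2})$.
- The last sum in $P_\omega$ contributes $\varepsilon^{k+1-|I|}\sum_n\langle\widehat X_n^\omega,\widehat X_n^{\omega'}\rangle=O(\varepsilon^{\Delta/2})$.

The two remaining terms converge to the stated sum. ∎

**Definition 4.** A *certificate* on $I$ is a tuple $(E,\phi,\psi,Q)$. Here $E$ is a plane on $I$. The local forms $\phi,\psi$ have the same tag, are supported in $V_I$, and are linearly independent on $E$. The set $Q\subseteq\mathbb R^r$ is compact and convex and contains $0$. We require that every test $\omega$ whose plane extends $E$ satisfies

$$|\psi|_\omega\le|\phi|_\omega\quad\Longrightarrow\quad X^\omega(\phi)/|\phi|_\omega\in Q. \tag{6}$$

The *size* of the certificate is $\operatorname{vol}(Q+\tau\mathbb B)$, where $\tau=1/(64rD^4)$.

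**Lemma 6.** *Suppose two intervals separated by exactly one index carry certificates of size at most $S$. Then the interval they span carries a certificate of size at most $\frac34S$.*

*Proof.* Denote the certificates by $(E_L,\phi_L,\psi_L,Q_L)$ and $(E_R,\phi_R,\psi_R,Q_R)$. Set

$$\rho=4D^2,\qquad b=2/\tau,\qquad \theta=1/(1+\rho+b).$$

**Step 1: Joining the planes.** For $\xi\in\mathbb R^2$, take the element of $E_L$ with $(\phi_L,\psi_L)=(\xi_1,\theta\xi_2)$ and the element of $E_R$ with $(\phi_R,\psi_R)=(\xi_2,\theta\xi_1)$. Fill the middle coordinate with a nonzero linear function of $\xi$ proportional to neither neighboring coordinate. This defines a plane $E$ extending both $E_L$ and $E_R$.

Put $\chi_L=\psi_L/\theta$ and $\chi_R=\psi_R/\theta$. On $E$,

$$\phi_L=\chi_R=\xi_1,\qquad \phi_R=\chi_L=\xi_2 .$$

Consider the tests

$$\omega=(E;\chi_L,\chi_R),\qquad \tilde\omega=(E;\chi_L-\rho\phi_L,\chi_R),$$

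and write $X=X^\omega$ and $\tilde X=X^{\tilde\omega}$. We have $|\xi_1|_\omega=|\xi_2|_\omega=|\xi_1|_{\tilde\omega}=1$ and $|\xi_2|_{\tilde\omega}=\sqrt{1+\rho^2}\le1/\theta$. Both tests therefore satisfy the premise of (6) on both sides. In particular,

$$X(\phi_L),\ \tilde X(\phi_L)\in Q_L,\qquad \tilde X(\phi_R)/\sqrt{1+\rho^2}\in Q_R. \tag{7}$$

**Step 2: Finding a direction to cut.** Let $\tilde a=\chi_L-\rho\phi_L$. Expanding Lemma 5(b) gives

$$\rho\big\langle X(\chi_L),\tilde X(\phi_L)\big\rangle-\rho\big\langle\tilde X(\tilde a),X(\phi_L)\big\rangle\ge\|X(\chi_L)-\tilde X(\tilde a)\|^2+\|X(\chi_R)-\tilde X(\chi_R)\|^2 .$$

If the last squared norm is at least $1/D$, one of the two inner products on the left has absolute value at least $1/(2\rho D)=1/(8D^3)$.

Otherwise, Lemma 5(a) gives $\langle X(\chi_R),\tilde X(\chi_R)\rangle\ge1/(2D)$. Since $|\phi_R-\rho\chi_R|_{\tilde\omega}=1$, it also gives

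$$\big\langle X(\chi_R),\tilde X(\phi_R)\big\rangle\ge\frac{\rho}{2D}-D=D .$$

After division by $\sqrt{1+\rho^2}\le5D^2$, this inner product is still at least $1/(8D^3)$.

By (7), every case yields a side, whose data we denote by $\phi,\psi,\chi,Q$, and a test $\omega_*\in\{\omega,\tilde\omega\}$ with the following properties.

- One form of $\omega_*$ is $a=\chi-\alpha\phi$, with $\alpha\in\{0,\rho\}$.
- Its other form $a'$ equals $\phi$ on $E$.
- The vector $y=X^{\omega_*}(a)$ satisfies $|\langle y,x_0\rangle|\ge1/(8D^3)$ for some $x_0\in Q$.

Also $\|y\|\le\sqrt D$ by Lemma 5(a).

**Step 3: Either side of the cut can be enforced.** Define

$$\psi^\pm=a\mp b\phi,\qquad Q^\pm=\{x\in Q:\ \pm\langle y,x\rangle\ge-D\tau\}.$$

We claim that $(E,\phi,\psi^\pm,Q^\pm)$ is a certificate for each sign. The forms $\phi,\psi^\pm$ have the same tag and are independent on $E$, and $0\in Q^\pm$. It remains to check (6).

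Let $\omega'$ be a test whose plane extends $E$, and suppose $|\psi^\pm|_{\omega'}\le\nu$, where $\nu=|\phi|_{\omega'}>0$. Since

$$\psi=\theta\big(\psi^\pm+(\alpha\pm b)\phi\big),$$

we have $|\psi|_{\omega'}\le\nu$. The old certificate gives $x=X^{\omega'}(\phi)/\nu\in Q$.

Next, $X^{\omega'}(a)=\pm b\nu x+X^{\omega'}(\psi^\pm)$ and $|a'|_{\omega'}=\nu$. Parts (c) and (a) of Lemma 5 give

$$0\le\big\langle y,X^{\omega'}(a)\big\rangle+\big\langle X^{\omega_*}(a'),X^{\omega'}(a')\big\rangle\le\pm b\nu\langle y,x\rangle+2D\nu .$$

Thus $\pm\langle y,x\rangle\ge-2D/b=-D\tau$, which proves the claim.

**Step 4: One side has smaller volume.** Let $W=Q+\tau\mathbb B$. Then

$$Q^\pm+\tau\mathbb B\subseteq W\cap\{x:\ \pm\langle y,x\rangle\ge-2D\tau\}.$$

Because $0,x_0\in W$, the range of $\langle y,\cdot\rangle$ on $W$ has length $w\ge1/(8D^3)$.

The body $W$ contains the two cones whose common base is any section orthogonal to $y$ and whose apexes attain the ends of this range. Comparing volumes shows that $\langle y,x\rangle$ has density at most $r/w$ when $x$ is uniform on $W$. The slab $|\langle y,x\rangle|\le2D\tau$ therefore occupies at most a fraction

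$$4D\tau\cdot8rD^3=\tfrac12$$

of $W$. The two new sizes sum to at most $\frac32\operatorname{vol}(W)$, so one of them is at most $\frac34S$. ∎

#### A.4.3 Proof of Theorem 3

Every interval of length 2 has a certificate. Take $E=\mathbb R^I$, let $\phi,\psi$ read representatives of its two sets in a common scope, and take $Q=\sqrt D\,\mathbb B$. Condition (6) follows from Lemma 5(a).

By Lemma 6 and induction, every interval of length $3\cdot2^j-1$ has a certificate of size at most

$$(3/4)^j(\sqrt D+\tau)^r\operatorname{vol}(\mathbb B).$$

Every certificate has size at least $\tau^r\operatorname{vol}(\mathbb B)$, because $0\in Q$. Hence

$$(4/3)^j\le(1+\sqrt D/\tau)^r\le(65rD^5)^r .$$

Take $j=\lfloor\log_2((k+1)/3)\rfloor$, which is nonnegative and exceeds $\log_2(k/6)$. Since $4/3>2^{2/5}$, the stated inequality follows. Lemma 1 allows $D=1$ for exact formulations, which gives the bound on $d^*(\mathcal G)$. ∎

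### A.5 The Dichotomy (Theorem 4 and Corollary 1)

**Proof of Theorem 4.** Lemma 1 gives $1\Rightarrow2$. The theorem of Huynh et al. and Theorem 1 give $3\Rightarrow1$. For $2\Rightarrow3$, Theorem 3 reduces the task to showing that a $2\times k$ ladder minor, with $k\ge2$, yields a strip of length $k+1$.

For $1\le i\le k+1$, take the ladder vertices at positions $i-1$ and $i$ on rail $i\bmod2$, omitting positions outside $\{1,\dots,k\}$. Let $V_i$ be the union of their branch sets in $G$. These sets are disjoint and connected. A rung joins $V_i$ to $V_{i+1}$, and a rail edge joins $V_i$ to $V_{i+2}$.

In the tree of scopes, the scopes meeting a connected vertex set form a subtree. Adjacent vertex sets give intersecting subtrees. Three pairwise intersecting subtrees of a tree have a common node, so any three consecutive sets $V_i$ meet a common scope. ∎

**Proof of Corollary 1.** Suppose $d_y=1$, and use the global variables as the first $d_z$ roots. Each of these cells has one child. The next cell is the chain, whose children are singletons. The height is $d_z+2$, which matches the lower bound of Lemma 1.

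Suppose $d_y\ge2$. List two coordinates of each state, in time order. These singletons form a strip of length $2(N+1)$, so Theorem 3 gives the lower bound.

For the upper bound, give each global variable its own color. Give the middle state $d_y$ new colors, and color the two remaining halves recursively with a shared palette. Every connected subgraph then has a uniquely colored vertex, so

$$\mathrm{td}_2(G)\le d_z+d_y\lceil\log_2(N+2)\rceil .$$

Theorem 1 completes the proof. ∎
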